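# A Width Scaling Law for Deep Transformer Neural Quantum States in Every Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The key–value cache of an autoregressive Transformer can hold its entire input, so no bound on the information crossing a single cut can force its width to grow. We prove a scaling law that does. It bounds the width at any fixed depth in terms of the order up to which the target amplitudes behave as independent Gaussians. We apply it to an explicit $n$-qubit state, the unique ground state of a gapped local Hamiltonian in two dimensions. This state has bond dimension two and at most $1+o(1)$ bits of amplitude mutual information across every cut. Nevertheless, in each of the $n!$ orderings, an $\ell$-layer autoregressive Transformer of polylogarithmic precision needs width $n^{\Omega(1/\ell^2)}$ to reach any constant fidelity. A narrower network has, asymptotically, no higher fidelity with the amplitude distribution than the uniform distribution has. No complexity assumption is used. An encoded version of the state remains hard after arbitrary single-qubit basis rotations.

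---

*Introduction.* Neural quantum states (NQS) are a standard variational tool in many-body physics [1]. Autoregressive models are especially useful because they can be sampled exactly [2,3], and Transformers are among the most successful of them [4]. A basic question is whether a physical ground state can force a deep Transformer to widen with the system size, even when the sites are read in the best possible order.

Existing theory leaves this open. Lu, Bharadwaj, Rathore and Luo [5] showed that the virtual bond of an autoregressive NQS must carry the amplitude mutual information across a cut. Qian and Wang [6] extended such bounds to phases. These results constrain the width of a recurrent network. They do not constrain a Transformer, whose cache stores the whole prefix with one bit per token. Indeed, Ref. [5] found a nearly constant Transformer width for the toric code, and found that reordering can remove the growth of a recurrent model. Other obstructions use complexity assumptions [7], identify conditional correlations as a source of difficulty [8], or use Walsh spectra to constrain feed-forward and related architectures [9,10].

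The closest rigorous result comes from language modeling. Chen, Peng and Wu [11] proved a width bound $n^{2^{-4\ell}}$ for $\ell$-layer decoders. Arunachalam *et al.* [12] transferred it to a function computed by low-depth quantum circuits. Both bounds require correctness on every input, and both prescribe the order of the input. An NQS needs only good fidelity, and its user chooses the order.

In this work, we prove a lower bound that allows both freedoms. We first derive a scaling law for deep causal networks, governed by high moments of the target amplitudes. We then construct a gapped two-dimensional ground state that satisfies its hypothesis in every ordering. To our knowledge, this is the first unconditional polynomial width bound for deep Transformer NQS that holds in every ordering. It also shows that the mutual-information law has no converse, even for Transformers and even under an area law.

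*Autoregressive neural quantum states.* We bound only the number of bits that a position collects from its past in one layer.

**Definition 1 (Causal Network).** Fix a product basis and an ordering $s=(s_1,\dots,s_n)$ of the qubits. A causal network of depth $\ell$ and bandwidth $B$ starts from $h_i^0=s_i$. In layer $r=1,\dots,\ell$, position $i$ clears a $B$-bit register $\varrho$, performs the updates

$$\varrho\leftarrow U^r_{ij}(\varrho,h_i^{r-1},h_j^{r-1}),\qquad j=1,\dots,i, \tag{1}$$

and sets $h_i^r=(h_i^{r-1},\varrho)$. The wavefunction is

$$\psi_\theta(s)=\prod_{i=1}^nR_i(h_{i-1}^\ell,h_i^\ell), \tag{2}$$

with $h_0^\ell$ empty. The maps $U^r_{ij}$ and the complex functions $R_i$ are arbitrary.

An autoregressive Transformer of hidden width $n_d$ and precision $n_b$ has $B=O(n_dn_b)$. Its feed-forward blocks and positional encodings are unrestricted. Appendix A gives this mapping and those for other causal layers.

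For normalized states we use the fidelity and the amplitude fidelity,

$$F=|\langle\psi_\theta|\psi\rangle|^2,\qquad F_{\rm amp}=\Big(\sum_s|\psi_\theta(s)||\psi(s)|\Big)^2.$$

The second ignores all phases.

*Quantum state scrambling order.* Put $f(s)=2^{n/2}\psi(s)$. Unless stated otherwise, averages are over uniformly random $s$, so $\mathbb E|f|^2=1$. Logarithms are in base two. Write $s=(u,w)$, where $w$ consists of the last $t\ge2$ bits.

**Definition 2 (Scrambled State).** Let $\lambda$ be a positive integer. The ordered state $\psi$ is $(t,\lambda)$-scrambled if $\mathbb E|f|^4\le3$ and there are a function $\xi=\xi(u)$ and positive semidefinite matrices $K_\xi(w,w')$ with the following properties.

**(G)** For every value of $\xi$, every complex vector $c$ and every $1\le k\le2t^2$,

$$\bigg|\,\mathbb E\Big[\Big|\sum_wc_wf(u,w)\Big|^{2k}\,\Big|\,\xi\Big]-k!\Big(\sum_{w,w'}c_w\bar c_{w'}K_\xi(w,w')\Big)^k\bigg|\le2^{-t^2}\|c\|_1^{2k}.$$

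**(S)** Call $(u,w)$ and $(u,w')$ *close* unless $K_\xi(w,w)=K_\xi(w',w')=1$ and $|K_\xi(w,w')|\le1/t$. For every $m\le t$, resampling the last $m$ bits of a uniform string gives a close pair with probability at most $t^5\,2^{-m/\lambda}$.

Condition (G) says that the conditional wavefunction of the last $t$ qubits is Gaussian to high order. It is a finite-order form of the Scrooge statistics studied in deep thermalization [13,14] and proposed for shallow random circuits [15]. Condition (S) says that resampling $m$ qubits decorrelates the amplitude, except with probability exponentially small in $m/\lambda$.

**Theorem 1 (Transformer Scaling Law).** *There is an absolute constant $C$ with the following property. Let $\psi$ be $(t,\lambda)$-scrambled, and put $\Lambda=\lfloor t^{2/(\ell(\ell+3))}\rfloor$. Every causal network of depth $\ell$ whose bandwidth satisfies $C\ell^2\lambda B\log t\le\Lambda$ has*

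$$F\le\frac C\Lambda,\qquad F_{\rm amp}\le\frac\pi4+\frac C{\sqrt\Lambda}. \tag{3}$$

The proof, in Appendix B, builds a random table of $T$ configurations with a common prefix. Each entry is exactly uniform, so the average over the table measures the true overlap. Up to a common factor, the network's $T$ outputs are described by only $T/\Lambda$ bits. The target's $T$ amplitudes behave as independent Gaussians, and so short a description cannot predict them.

The table uses the central idea of Ref. [11]: layer by layer, a block of tokens is varied in ways that later blocks cannot see. Here that step is carried out while preserving the input distribution.

*Ground-state representation.* Take an $L\times L$ lattice of cells, each holding five qubits $x,p,q,d,e$, so that $n=5L^2$. Prepare all $x,p,q$ qubits and the boundary qubits $d_{i1},e_{1j}$ in $|+\rangle$, and the others in $|0\rangle$. Then apply:

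1. a CCZ gate to $(x,p,q)$ in each cell, and a $T$ gate to each $p_{i1}$ and $q_{1j}$;
2. CNOT gates from $p_{i,j-1},p_{ij}$ onto $d_{ij}$ for $j\ge2$, and from $q_{i-1,j},q_{ij}$ onto $e_{ij}$ for $i\ge2$;
3. a Hadamard gate to every $p$ and $q$ qubit;
4. CNOT gates from $p,q,d,e$ onto $x$ in each cell.

Call the result $\psi_L$. Each row and each column acts as a measurement-based quantum wire [16]. The parity of the five outcomes in a cell decides whether the two wires crossing there interact. Every qubit therefore controls an interaction, which is why no ordering helps.

**Theorem 2 (Gapped Ground State That Is Hard in Every Ordering).**

*(i) The state $\psi_L$ is the unique ground state, with gap one, of a sum of commuting projectors on single cells and nearest-neighbor pairs of cells. This Hamiltonian is translation invariant away from the boundary. The state is a projected entangled-pair state (PEPS) of bond dimension two.*

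*(ii) Its amplitude mutual information is at most $1+o(1)$ bits for every bipartition of the qubits.*

*(iii) There are absolute constants $c,C>0$ such that, with $\Lambda=n^{1/(4\ell(\ell+3))}$, Eq. (3) holds in the computational basis for every ordering and every causal network of depth $\ell$ with*

$$B\le\frac{c\,\Lambda}{\ell^2\log^2n}.$$

Appendices C and D prove this by showing that every ordering is scrambled with $t=\Theta(n^{1/8})$ and $\lambda=O(\log n)$.

The constant $\pi/4\approx0.785$ is sharp, since the uniform distribution attains it asymptotically. In particular, a narrow network misses the 95% benchmark of Ref. [5] even if the exact phases are supplied. At polylogarithmic bandwidth, constant fidelity requires depth $\Omega(\sqrt{\log n/\log\log n})$.

*Local basis rotations.* The basis matters in Theorem 2. Undoing steps 3 and 4 leaves an amplitude that is a product of nearest-neighbor factors. At logarithmic cost, however, the bound can be protected against all single-qubit rotations. Replace each qubit of $\psi_L$ by a block of $3k$ qubits, using

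$$|0\rangle\mapsto|000\rangle^{\otimes k},\qquad|1\rangle\mapsto|W\rangle^{\otimes k},\qquad|W\rangle=\frac{|100\rangle+|010\rangle+|001\rangle}{\sqrt3}. \tag{4}$$

This encoding has a matrix-product form of constant bond dimension. The resulting state $\Psi_L$ is therefore again a PEPS of constant bond dimension.

**Theorem 3 (Hardness in Every Product Basis).** *For a suitable $k=\Theta(\log n)$, the bounds of Theorem 2(iii) hold for $\Psi_L$ whenever $B\le c\Lambda/(\ell^2\log^3n)$. They hold in every product of single-qubit bases, and in every ordering that reads each block consecutively.*

The proof is in Appendix E.

*Conclusion.* A spectral gap, a bond dimension of two and bounded mutual information do not guarantee a narrow autoregressive Transformer at any fixed depth, even after optimizing the ordering. The obstruction lies in the high-order randomness of conditional wavefunctions, which mutual information does not detect.

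The result has definite limits. It is an asymptotic, polynomial bound on global fidelity at finite precision, and we do not claim that its exponent is optimal. It says nothing about the accuracy of local observables. It also uses causality, and comparable bounds for unmasked Transformers face a circuit-complexity barrier [11]. Two questions remain. Are generic shallow circuits scrambled in the sense of Definition 2? Can one strictly local gapped Hamiltonian be proved hard, without assumptions, for all orderings and all local bases at once?

---

# Supplementary Material

## Appendix A: Architecture Mapping

In a Transformer, the hidden vector entering layer $r$ at position $i$ is a function of $i$ and $h_i^{r-1}$. So are its query, key and value. In the streaming evaluation of softmax attention [19], each head keeps a running maximum, denominator and numerator. At $n_b$-bit precision these fit in a register of size $B=O(n_dn_b)$, and their update has the form (1).

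Alternatively, the summands may be rounded to $n_b$-bit fixed point and added exactly, in any order. Then $B=O(n_d(n_b+\log n))$, and computing the maximum in a separate pass at most doubles $\ell$.

Feed-forward blocks, normalization, residual connections and positional encodings are absorbed into $U$ and $R$. The conditional amplitude and phase of $s_i$ are functions of $(h_{i-1}^\ell,s_i)$, which gives Eq. (2).

A one-dimensional recurrent or state-space layer is an update (1) that ignores its second argument, with $B$ the size of the recurrent state. A masked convolution accumulates a weighted sum. Layers of different types may be mixed. Tokens that are patches of qubits cost two extra layers, one to collect the patch and one to fetch the preceding hidden vector, and add the patch size to $B$.

## Appendix B: Proof of the Transformer Scaling Law

Below, $C$ denotes absolute constants. By enlarging the constant in the hypothesis, we may assume that $\Lambda$ and $t$ exceed any fixed bound.

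For $0\le j<\ell$, define

$$N_j=\Lambda^{\ell+1-j},\qquad T_j=N_0\cdots N_j,\qquad T_{-1}=1,\qquad b_j=\Lambda T_{j-1}.$$

Define block lengths and their sums by

$$m_0=8\lambda\lceil\log t\rceil,\qquad m_j=8\lambda b_{j-1}\ \ (j\ge1),\qquad M_j=m_0+\dots+m_j.$$

The hypothesis of Theorem 1 gives

$$\Lambda\ge4\ell B(8\lambda+m_0+\ell). \tag{B1}$$

It follows that

$$N_jm_j=8\lambda T_{j-1}\ \text{ and }\ m_j\le T_{j-1}\quad(j\ge1),\qquad M_j\le b_j. \tag{B2}$$

Put $T=T_{\ell-1}=\Lambda^{\ell(\ell+3)/2}$ and $b=b_{\ell-1}=T/\Lambda$. Then $\Lambda^2\le T\le t$.

Block $0$ consists of the last $m_0$ positions, block $1$ of the $m_1$ positions before it, and so on. By (B2), all blocks lie within the last $t$ positions.

### 1. A table with a short record

A *query of level $r$* is a triple $(i,r,h)$, where $h$ is a possible value of $h_i^{r-1}$. Let $v$ be a prefix that ends before position $i$. Its *answer* is the register obtained by running (1) over the positions of $v$, with $h$ as second argument. The answer depends only on $v$ and the query.

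On a given input, each position $i$ after $v$ poses the query $(i,r,h_i^{r-1})$. From the layer-$(r-1)$ states after $v$ and the answers to these queries, one can finish the scans and obtain all layer-$r$ states after $v$.

A *stage-$r$ table* consists of a prefix $v_r$ of length $n-M_r$ and lists $Y_0,\dots,Y_r$. The list $Y_j$ contains $N_j$ strings of length $m_j$. The table has the $T_r$ entries

$$s_{\mathbf a}=v_r\,Y_r[a_r]\cdots Y_0[a_0],\qquad\mathbf a=(a_r,\dots,a_0).$$

Its *record* $\tau_r$ has two parts. The first is $Y_1,\dots,Y_r$. The second lists the answers of $v_r$ to all distinct queries of level at most $r+1$ that are posed after $v_r$ in some entry. Answers are sorted by level, and then lexicographically by query.

The queries themselves need not be stored. The lists determine the queries of level one, their answers determine the queries of level two, and so on. Hence

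$$(Y_0,\tau_r)\text{ determines all states of layers}\le r+1\text{ after }v_r,\text{ in every entry.} \tag{B3}$$

The decoder also knows where the record ends, so records can be padded to a common length.

**Lemma 1 (Compression).** *For each $0\le r<\ell$ there is a random stage-$r$ table such that:*

*(a) every entry is uniform, and $v_r$ is uniform and independent of $Y_0$;*

*(b) almost surely, $\tau_r$ has at most $b_r/2$ bits;*

*(c) two entries with different indices are close with probability at most $t^{-3}$.*

*Proof.* For $r=0$, draw $v_0$ and the strings of $Y_0$ independently and uniformly. There are at most $2m_0$ queries of level one, so (b) follows from (B1). Condition (S) with $m=m_0$ gives (c).

Suppose stage $r$ has been built and $r+1<\ell$. Split $v_r=v_{r+1}y$, where $y$ has length $m_{r+1}$. Draw the strings of $Y_{r+1}$ independently from the law of $y$ conditioned on $(v_{r+1},Y_0,\tau_r)$. For every $a$,

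$$(v_{r+1}Y_{r+1}[a],\,Y_0,\,\tau_r)\ \text{ has the same law as }\ (v_r,\,Y_0,\,\tau_r). \tag{B4}$$

This proves (a), because $\tau_r$ contains $Y_1,\dots,Y_r$ and $v_{r+1}$ is a prefix of $v_r$.

By (B4), almost surely the same $\tau_r$ is the record for each of the prefixes $v_{r+1}Y_{r+1}[a]$. By (B3), the states of blocks $0,\dots,r$ in layers at most $r+1$ then do not depend on $a_{r+1}$. By causality, those of block $j$ depend only on $(a_r,\dots,a_j)$. At each level up to $r+2\le\ell$, the number of distinct queries is therefore at most

$$N_{r+1}m_{r+1}+\sum_{j=0}^rm_j\frac{T_r}{T_{j-1}}\le(8\lambda+m_0+\ell)T_r.$$

The lists $Y_1,\dots,Y_{r+1}$ take at most $8\lambda\ell T_r$ bits. The new record thus has at most $2\ell B(8\lambda+m_0+\ell)T_r\le b_{r+1}/2$ bits. This proves (b).

For (c), pairs with the same $a_{r+1}$ are covered by (B4) and induction. For the other pairs, call $(v,y,y')$ *bad* if $vyz$ and $vy'z'$ are close for some strings $z,z'$ of length $M_r$. By (S) with $m=M_{r+1}$, a uniform triple is bad with probability at most

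$$4^{M_r}\,t^5\,2^{-m_{r+1}/\lambda}\le t^5\,2^{-6b_r}.$$

Given $(v_{r+1},Y_0)$, the string $y$ is uniform. Records of conditional probability below $2^{-2b_r}$ have total probability at most $2^{-b_r}$. Conditioning on any other record multiplies the probability of each $y$ by at most $2^{2b_r}$. Two conditionally independent copies therefore form a bad triple with $v_{r+1}$ with probability at most

$$2^{-b_r}+2^{4b_r}t^5\,2^{-6b_r}\le t^{-3}.$$

The last step uses $b_r\ge\Lambda\ge32\log t$. ∎

### 2. Moments on a separated list

We use two test functions on $\mathbb C$. The first is $G_1(z)=z$. The second is a smoothed version of $|z|-\sqrt\pi/2$.

Let $J_0(x)=\mathbb E_\vartheta\cos(x\cos\vartheta)$, where $\vartheta$ is a uniform angle. Put $\Theta=\sqrt\Lambda$ and

$$G_2(z)=\int_{1/\Theta}^{\Theta}\big(e^{-\theta^2/4}-J_0(\theta|z|)\big)\frac{d\theta}{\theta^2}.$$

The same integral over $(0,\infty)$ equals $|z|-\sqrt\pi/2$. The bracket is bounded in modulus by both $2$ and $\theta^2(1+|z|^2)/4$. Hence

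$$\big||z|-\sqrt\pi/2-G_2(z)\big|\le(3+|z|^2)/\Theta. \tag{B5}$$

Both test functions have mean zero on a standard complex Gaussian. Both are $2$-Lipschitz. For $G_2$, this follows by differentiating in $|z|$, since the integral of $\sin x/x$ over any positive interval has modulus at most $2$. Consequently $|G_i(z)|\le2(|z|+1)$ and $\mathbb E|G_i(f)|^4\le C$.

Closeness depends on $u$ only through $\xi$. For fixed $\xi$, call a list $w_1,\dots,w_T$ *separated* if no two of its members are close.

**Lemma 2 (Moment bound).** *For a separated list, a unit vector $c\in\mathbb C^T$ and $G\in\{G_1,G_2\}$,*

$$\mathbb E\Big[\Big|\sum_ac_aG(f(u,w_a))\Big|^{2b}\,\Big|\,\xi\Big]\le(Cb)^b.$$

*Proof.* On the list, $K_\xi$ has unit diagonal and off-diagonal entries of modulus at most $1/t$. Its norm is therefore at most $2$. For $G_1$, condition (G) gives the bound $b!\,2^b+2^{-t^2}T^b\le(3b)^b$.

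For $G_2$, write $f_a=f(u,w_a)$, and let $\Gamma$ be the circular complex Gaussian vector with this covariance. We use Gaussian concentration [20]: a real $A$-Lipschitz function of a standard real Gaussian vector deviates from its mean by $x$ or more with probability at most $2e^{-x^2/(2A^2)}$. The sum $\sum_ac_aG_2(\Gamma_a)$ has mean zero and is an $O(1)$-Lipschitz function of a standard Gaussian vector. Its absolute moment of order $2b$ is thus at most $(Cb)^b$.

It remains to replace $\Gamma$ by $(f_a)$. Expand the moment using the definition of $G_2$. This gives a combination of products of at most $2b$ factors $J_0$, with coefficients of total modulus at most

$$(2\Theta\sqrt T)^{2b}\le(4t^2)^t.$$

With independent uniform angles $\vartheta_k$,

$$\prod_kJ_0(\theta_k|f_{a_k}|)=\mathbb E_\vartheta J_0(|S|),\qquad S=\sum_k\theta_ke^{i\vartheta_k}f_{a_k}.$$

The coefficients of $S$ have $\ell^1$ norm at most $2b\Theta\le t$. Its Gaussian counterpart therefore has variance at most $t^2$.

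Let $\kappa=2t^2$. In the Taylor series of $J_0(x)$, the coefficient of $x^{2k}$ has modulus at most $1/(2k)!$. The remainder after degree $2\kappa-2$ is at most $x^{2\kappa}/(2\kappa)!$. By (G), the true and Gaussian expectations of $J_0(|S|)$ differ by at most

$$2^{-t^2}e^t+\frac{2\,\kappa!\,t^{2\kappa}}{(2\kappa)!}\le2^{-t^2}e^t+2^{1-2t^2}.$$

After multiplication by $(4t^2)^t$, this is at most $1$ for large $t$. ∎

### 3. Proof of Theorem 1

Take the stage-$(\ell-1)$ table, with prefix $v$. Add to its record the final state of the last position of $v$, which takes $1+\ell B\le b/2$ bits. The extended record $\tau$ has at most $2^b$ values.

Put $\varphi=2^{n/2}\psi_\theta$. By (2) and (B3),

$$\varphi(s_{\mathbf a})=\varphi_0(v)\,V_{\mathbf a},$$

where the vector $V\in\mathbb C^T$ depends only on $(Y_0,\tau)$. Let $\hat V=V/\|V\|$, or any fixed unit vector if $V=0$. For $G\in\{G_1,G_2\}$, set

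$$S_\tau=\sum_{\mathbf a}\overline{\hat V_{\mathbf a}}\,G(f(s_{\mathbf a})).$$

Every entry is uniform, so $\mathbb E\big[|\varphi_0|^2\|V\|^2\big]=T$. The Cauchy–Schwarz inequality gives

$$\big|\mathbb E[\bar\varphi\,G(f)]\big|^2=\frac1{T^2}\Big|\mathbb E\big[\bar\varphi_0\|V\|S_\tau\big]\Big|^2\le\frac{\mathbb E|S_\tau|^2}T. \tag{B6}$$

The table fails to be separated with probability at most $T^2t^{-3}\le\Lambda^{-2}$. Since $|S_\tau|^2\le\sum_{\mathbf a}|G(f(s_{\mathbf a}))|^2$, this event contributes at most $\Lambda^{-1}(\mathbb E|G(f)|^4)^{1/2}\le C/\Lambda$ to (B6).

For the remaining contribution, write $v=uv'$, where $u$ has length $n-t$. Condition on $(Y_0,v',\xi(u))$. By Lemma 1(a), $u$ is then uniform among strings with that value of $\xi$. Each possible record $\sigma$ now specifies a fixed list of suffixes and a fixed unit vector, and hence a function $S_\sigma$ of $u$. By Lemma 2, conditionally,

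$$\mathbb E\max_{\sigma\text{ separated}}|S_\sigma|^2\le\Big(\sum_{\sigma\text{ separated}}\mathbb E|S_\sigma|^{2b}\Big)^{1/b}\le2Cb.$$

Since $b/T=1/\Lambda$, we conclude that

$$\big|\mathbb E[\bar\varphi\,G(f)]\big|^2\le C/\Lambda. \tag{B7}$$

For $G=G_1$, the left side is $F$. The function $|\psi_\theta|$ also has the form (2). Applying (B7) to it with $G=G_2$, and using (B5) and $\mathbb E|f|^4\le3$, gives

$$\sqrt{F_{\rm amp}}=\mathbb E\big[|\varphi||f|\big]=\frac{\sqrt\pi}2\,\mathbb E|\varphi|+O(\Lambda^{-1/2}).$$

Finally, $\mathbb E|\varphi|\le1$, with equality for the uniform state. This proves Theorem 1 and the sharpness of $\pi/4$. ∎

## Appendix C: Gaussian Moments of the Wire Network

Let $\omega=e^{i\pi/4}$, and let $|y|$ denote Hamming weight. For $X\in\mathbb F_2^{L\times L}$ and $\alpha,\beta\in\mathbb F_2^L$, define

$$\Phi_L(X,\alpha,\beta)=2^{-L}\sum_{y,z\in\mathbb F_2^L}\omega^{|y|+|z|}(-1)^{y^{\mathsf T}Xz+\alpha\cdot y+\beta\cdot z}.$$

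We compute its moments as a sum over binary codes, in which non-Clifford phases suppress every code except the pairings. The same mechanism appears for random cubic polynomials [17] and for doped Clifford circuits [18].

**Lemma 3 (Wick formula).** *For uniform $X,\alpha,\beta$, any $k\ge1$ and any complex function $g$ on $\mathbb F_2^L\times\mathbb F_2^L$,*

$$\bigg|\,\mathbb E\Big|\sum_{\mu,\nu}g(\mu,\nu)\Phi_L(X,\alpha+\mu,\beta+\nu)\Big|^{2k}-k!\,\|g\|_2^{2k}\bigg|\le2^{7k^2-L/40}\|g\|_1^{2k}.$$

*Proof.* Fix shifts $(\mu^a,\nu^a)$ for $a=1,\dots,2k$. Let $\mathcal M$ be the expected product of the corresponding factors $\Phi_L$, with the last $k$ conjugated. It suffices to show that, up to error $2^{7k^2-L/40}$, $\mathcal M$ counts the bijections between the first and last $k$ factors that match equal shifts.

*Sum over codes.* Collect the $2k$ copies of $y_i$ into a vector $Y_i\in\mathbb F_2^{2k}$, and those of $z_j$ into $Z_j$. Define the integer $\sigma(Y)=\sum_{a\le k}Y^a-\sum_{a>k}Y^a$. Row $i$ carries the phase

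$$\chi_i(Y)=\omega^{\sigma(Y)}(-1)^{\sum_a\mu_i^aY^a}.$$

Column $j$ carries the analogous phase $\chi'_j$, with $\nu_j$ in place of $\mu_i$.

Averaging over $X,\alpha,\beta$ imposes $Y_i\cdot Z_j=Y_i\cdot\mathbf1=Z_j\cdot\mathbf1=0$. Group the terms by $\mathcal C=\operatorname{span}(\mathbf1,Y_1,\dots,Y_L)$. Each $Z_j$ then ranges over $\mathcal C^\perp$.

A uniform $L$-tuple from $\mathcal C$ fails to span it with probability at most $2^{2k-L}$. Also $|\mathcal C||\mathcal C^\perp|=2^{2k}$, and there are at most $2^{4k^2}$ subspaces. Up to error $2^{4k^2+2k-L}$, therefore,

$$\mathcal M=\sum_{\mathbf1\in\mathcal C\subseteq\mathbf1^\perp}\ \prod_{i=1}^L\mathbb E_{\mathcal C}\chi_i\prod_{j=1}^L\mathbb E_{\mathcal C^\perp}\chi'_j. \tag{C1}$$

*Nonconstant phases.* Modulo $8$, the XOR of bits $x_l$ equals $\sum x_l-2\sum x_lx_{l'}+4\sum x_lx_{l'}x_{l''}$, with sums over increasing indices. In linear coordinates on a subspace, each phase is thus $\omega^P$ for a multilinear polynomial $P$ over $\mathbb Z_8$ of degree at most three.

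A nonzero polynomial of this kind is nonzero on at least $1/8$ of the cube. Indeed, it stays nonzero when all variables outside a monomial of maximal degree are fixed. So if $P$ is nonconstant, two independent evaluations differ with probability at least $1/8$. Then

$$|\mathbb E\,\omega^P|^2\le1-\frac{1-\cos(\pi/4)}8\le2^{-1/20}.$$

All phases equal $1$ at the origin. A term of (C1) therefore has modulus at most $2^{-L/40}$, unless some $\chi_i$ is identically $1$ on $\mathcal C$ and some $\chi'_j$ is identically $1$ on $\mathcal C^\perp$.

*Surviving codes.* In that case $\sigma$ is additive modulo $8$ on both subspaces. With $\wedge$ denoting bitwise AND, we have

$$\sigma(Y+Y')=\sigma(Y)+\sigma(Y')-2\sigma(Y\wedge Y'). \tag{C2}$$

Hence $\sigma(Y\wedge Y')\equiv0\pmod4$ for any two vectors in the same subspace. Both subspaces are then self-orthogonal, so $\mathcal C=\mathcal C^\perp$.

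For $Y,Y',Y''\in\mathcal C$, apply (C2) to $Y\wedge Y''$ and $Y'\wedge Y''$. It shows that $Y\wedge Y'\wedge Y''$ has even weight. Thus $Y\wedge Y'\in\mathcal C^\perp=\mathcal C$.

It follows that $\mathcal C$ is a Boolean algebra of subsets of $\{1,\dots,2k\}$ with $k$ atoms. Every atom has even size, and hence size two. Since $\sigma$ vanishes modulo $4$ on an atom, the atom joins an unconjugated factor to a conjugated one. So $\mathcal C$ comes from a bijection.

Conversely, $\sigma$ vanishes on the code of any bijection. Its term in (C1) is $1$ if the paired shifts agree and $0$ otherwise. The total error is at most $2^{4k^2}(2^{2k-L}+2^{-L/40})\le2^{7k^2-L/40}$. ∎

## Appendix D: Proof of Theorem 2

### 1. Hamiltonian, amplitudes and mutual information

For each qubit, take the projector orthogonal to its initial state and conjugate it by the circuit. These projectors commute, and their sum has the unique ground state $\psi_L$ with gap one.

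Only step 2 connects different cells. After step 1, the projector of a $p$ qubit is diagonal in $q$, and that of a $q$ qubit is diagonal in $p$. The projector of an $x$ qubit is diagonal in both. Hence every projector spreads to at most one adjacent cell. In the computational basis, step 2 passes one bit along each edge, which gives bond dimension two. This proves (i).

For a configuration $s$, define over $\mathbb F_2$

$$X_{ij}=x_{ij}+p_{ij}+q_{ij}+d_{ij}+e_{ij},\qquad D_{ij}=\sum_{2\le j'\le j}d_{ij'},\qquad E_{ij}=\sum_{2\le i'\le i}e_{i'j}.$$

Before step 3, the outcomes $d,e$ force the $p$ and $q$ qubits of cell $(i,j)$ to hold $y_i+D_{ij}$ and $z_j+E_{ij}$, for some $y,z\in\mathbb F_2^L$. The CCZ and Hadamard gates of the cell contribute a sign with exponent

$$X_{ij}(y_i+D_{ij})(z_j+E_{ij})+p_{ij}(y_i+D_{ij})+q_{ij}(z_j+E_{ij}).$$

There are $3L^2+2L$ initial $|+\rangle$ states and $2L^2$ Hadamard gates. Therefore

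$$f(s)=(-1)^\gamma\,\Phi_L(X,\alpha,\beta), \tag{D1}$$

where

$$\alpha_i=\sum_j(p_{ij}+X_{ij}E_{ij}),\qquad\beta_j=\sum_i(q_{ij}+X_{ij}D_{ij}),$$

$$\gamma=\sum_{i,j}(X_{ij}D_{ij}E_{ij}+p_{ij}D_{ij}+q_{ij}E_{ij}).$$

For uniform $s$, the arrays $X,p,q,d,e$ are independent and uniform. So $(X,\alpha,\beta)$ is uniform, and Lemma 3 gives $\mathbb E|f|^4=2+o(1)$.

Shannon entropy is at least collision entropy. For any bipartition, the mutual information of $P=|\psi_L|^2$ is thus at most

$$n-H(P)\le\log\mathbb E|f|^4=1+o(1).$$

This proves (ii).

### 2. Gaussianity in an arbitrary ordering

Fix any ordering and put $t=\lfloor L^{1/4}/6\rfloor$. We may assume that $L$ is large, since otherwise (iii) is vacuous for small $c$.

Choose a set $I$ of $t$ rows and a set $J$ of $t$ columns such that the last $t$ qubits lie in cells of $I\times J$. Let $\xi$ consist of all bits of $u$ except the $x,p,q$ bits in $I^c\times J^c$.

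Let $X^\circ$ be the restriction of $X$ to $I^c\times J^c$. Let $\alpha^\circ,\beta^\circ,\gamma^\circ$ be the contributions of these cells to $\alpha,\beta,\gamma$. They depend on $u$ alone, because $D_{ij}$ involves only row $i$ and $E_{ij}$ only column $j$. Given $\xi$, the triple $(X^\circ,\alpha^\circ,\beta^\circ)$ is uniform.

The contributions of all other cells are functions of $(\xi,w)$. In particular, so are

$$\mu_w=\alpha_{I^c}+\alpha^\circ,\qquad\nu_w=\beta_{J^c}+\beta^\circ.$$

Separating the wires in $I$ and $J$ from the others in (D1) gives

$$f(u,w)=(-1)^{\gamma^\circ}\sum_{\mu,\nu}g_w(\mu,\nu)\,\Phi_{L-t}(X^\circ,\alpha^\circ+\mu,\beta^\circ+\nu).$$

The vector $g_w$ depends only on $(\xi,w)$. Explicitly,

$$g_w=2^{-t}\sum_{y\in\mathbb F_2^I,\ z\in\mathbb F_2^J}\Omega_w(y,z)\,\big|\mu_w+X_{I^cJ}z,\ \nu_w+X_{IJ^c}^{\mathsf T}y\big\rangle, \tag{D2}$$

$$\Omega_w(y,z)=(-1)^{\gamma+\gamma^\circ}\,\omega^{|y|+|z|}(-1)^{y^{\mathsf T}X_{IJ}z+\alpha_I\cdot y+\beta_J\cdot z}.$$

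Set $K_\xi(w,w')=\langle g_{w'}|g_w\rangle$. Apply Lemma 3 to $g=\sum_wc_wg_w$, for which $\|g\|_1\le2^t\|c\|_1$. For $k\le2t^2$, the error is at most $\|c\|_1^{2k}$ times

$$2^{\,28t^4+4t^3-(L-t)/40}\le2^{-t^2},$$

because $L\ge1296t^4$. This proves (G).

### 3. Separation

Let $\tilde s$ be obtained from $s$ by resampling the last $m\le t$ bits, and mark its quantities with a tilde. The difference $\delta=s+\tilde s$ is uniform on those bits and independent of $s$. Put $\Delta=X_{IJ}+\tilde X_{IJ}$, which is a function of $\delta$, and let $\rho=\lceil2\log t\rceil$.

The maps $X_{I^cJ}$ and $X_{IJ^c}^{\mathsf T}$ are the same for $s$ and $\tilde s$. Both are injective except with probability at most $2^{1+2t-L}$. When they are injective, $g_w$ and $g_{\tilde w}$ are unit vectors.

By (D2), these vectors are then orthogonal unless there are $\zeta,\eta$, necessarily unique, with

$$X_{I^cJ}\,\zeta=\mu_w+\mu_{\tilde w},\qquad X_{IJ^c}^{\mathsf T}\,\eta=\nu_w+\nu_{\tilde w}.$$

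For $i\notin I$ we have $(\mu_w+\mu_{\tilde w})_i=\sum_{j\in J}X_{ij}(E_{ij}+\tilde E_{ij})$, and similarly for $\nu$. The existence and values of $\zeta,\eta$ thus depend only on $(X,\delta)$. When they exist,

$$|K_\xi(w,\tilde w)|=\Big|\mathbb E_{y,z}\,\Omega_w(y,z)\,\overline{\Omega_{\tilde w}(y+\eta,z+\zeta)}\Big|.$$

For fixed $y$, the average over $z$ factorizes over columns. A column with $\zeta_j=1$ contributes a factor of modulus $|1\pm i|/2=2^{-1/2}$. A column with $\zeta_j=0$ contributes the indicator of

$$(\Delta^{\mathsf T}y)_j=(\tilde X_{IJ}^{\mathsf T}\eta)_j+\beta_j+\tilde\beta_j. \tag{D3}$$

The system (D3), taken over the columns with $\zeta_j=0$, has rank at least $\operatorname{rank}\Delta-|\zeta|$. Hence

$$|K_\xi(w,\tilde w)|\le2^{-\max(|\zeta|,\ \operatorname{rank}\Delta)/2}.$$

An overlap above $1/t$ therefore requires that $|\zeta|\le\rho$, that $\operatorname{rank}\Delta\le\rho$, and that (D3) be solvable.

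The resampled qubits meet at least $m/5$ cells. Since $X_{ij}$ is the parity of its cell, $\Delta$ is uniform on these cells and zero elsewhere. Suppose they occupy $n_r$ rows and $n_c$ columns. The construction is symmetric under transposition, so we may assume $n_r\le n_c$.

*Case 1: $n_c\le m/(20\rho)$.* At most $2^{\rho(n_r+n_c)}\le2^{m/10}$ matrices on these rows and columns have rank at most $\rho$. The rank condition thus holds with probability at most $2^{-m/10}$.

*Case 2: $n_c>m/(20\rho)$.* Condition on $(X,\delta)$, and suppose that $|\zeta|$ and $\operatorname{rank}\Delta$ are at most $\rho$. The bits $D_{ij}$ with $j\ge2$ are still independent and uniform, and

$$\beta_j+\tilde\beta_j=\sum_i\Delta_{ij}D_{ij}+\text{a function of }(X,\delta).$$

Let $N$ be the number of nonzero columns of $\Delta$. At least $N-\rho-1$ of the right sides in (D3) are then independent uniform bits. The vector of left sides takes at most $2^\rho$ values. So the system is solvable with probability at most $2^{2\rho+1-N}$.

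The $n_c$ columns are nonzero independently, each with probability at least $1/2$. Hence $\mathbb E\,2^{-N}\le(3/4)^{n_c}\le2^{-m/(50\rho)}$.

In both cases, for large $L$,

$$\Pr[s,\tilde s\text{ are close}]\le2^{1+2t-L}+2^{2\rho+1-m/(50\rho)}\le t^5\,2^{-m/(50\rho)}.$$

This proves (S) with $\lambda=50\rho=O(\log n)$. The ordering was arbitrary and $t=\Theta(n^{1/8})$, so Theorem 1 gives (iii). ∎

## Appendix E: Proof of Theorem 3

**Lemma 4.** *There is $\varepsilon<1$ such that $\sum_o|\langle o|000\rangle||\langle o|W\rangle|\le\varepsilon$ for every product $\{|o\rangle\}$ of three single-qubit bases.*

*Proof.* By compactness, it suffices to show that the two outcome distributions always differ. Each qubit has Bloch vector $\hat z$ in $|000\rangle$ and $\hat z/3$ in $|W\rangle$. Equal one-qubit marginals therefore force all three measurement axes into the equatorial plane.

For two such axes at relative angle $\vartheta$, the correlator is $0$ in $|000\rangle$ and $\frac23\cos\vartheta$ in $|W\rangle$. Equal distributions would require three mutually orthogonal axes in one plane, which is impossible. ∎

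Fix the bases. Let $g_{i,0}(o)$ and $g_{i,1}(o)$ be the amplitudes of the two code states (4) on block $i$. By Lemma 4, $\sum_o|g_{i,0}(o)||g_{i,1}(o)|\le\varepsilon^k$.

Assign each outcome $o$ to the bit whose amplitude has the larger modulus, breaking ties arbitrarily. Restrict each code state to its assigned outcomes and normalize it. The resulting states $\hat g_{i,0},\hat g_{i,1}$ have disjoint supports.

Each restriction removes weight at most $\varepsilon^k$, so the encoding isometry of a block changes by at most $2\varepsilon^{k/2}$ in operator norm. For a suitable $k=\Theta(\log n)$, the state

$$\hat\Psi=\sum_s\psi_L(s)\bigotimes_i\hat g_{i,s_i}$$

therefore satisfies $\|\hat\Psi-\Psi_L\|\le2n\varepsilon^{k/2}\le1/n$.

Let $\Psi_\theta$ be a normalized causal network on the encoded qubits. For every block $i$ and bit $a$, independently draw an outcome $o_i(a)$ from $|\hat g_{i,a}|^2$. Define

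$$\phi_o(s)=\frac{\Psi_\theta\big(o_1(s_1),\dots,o_n(s_n)\big)}{\prod_i\hat g_{i,s_i}(o_i(s_i))}.$$

Direct averaging and the disjointness of the supports give

$$\mathbb E_o\langle\psi_L|\phi_o\rangle=\langle\hat\Psi|\Psi_\theta\rangle,\qquad\mathbb E_o\|\phi_o\|^2\le1.$$

Blocks are read consecutively, so one position can update the registers of all $3k$ qubits of its block. Each $\phi_o$ is thus an unnormalized causal network on $n$ qubits, of depth $\ell$ and bandwidth $3kB$.

Theorem 2 gives $|\langle\psi_L|\phi_o\rangle|\le\sqrt{C/\Lambda}\,\|\phi_o\|$. Averaging over $o$ yields

$$|\langle\Psi_L|\Psi_\theta\rangle|\le\sqrt{C/\Lambda}+1/n,$$

which is the bound on $F$. Repeating the argument with all amplitudes replaced by their moduli gives the bound on $F_{\rm amp}$. ∎
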